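# MINIMUM NORM TLS SOLUTIONS OF $AX\approx B$. SHARP BOUNDS ON THE CONFLICT BETWEEN DIFFERENT NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hnětynková, Plešinger, Sima, Strakoš, and Van Huffel identified a set of solvable total least squares (TLS) problems on which the classical TLS algorithm fails. They showed by an example that, in this set, no solution need be minimal in both the 2-norm and the Frobenius norm. We determine how large such a conflict between norms can be.

For every solvable problem and every unitarily invariant norm, the minimum norm solution, with ties resolved by the Frobenius norm, is within a factor $2$ of the minimum in all other unitarily invariant norms. The factor $2$ is best possible. We also find the exact worst-case trade-off between the 2-norm and the Frobenius norm: both minima can always be approached within a common factor of about $1.0525$, and in general within no smaller one. Finally, we construct a problem in which every solution exceeds the minimum of the 2-norm or of the nuclear norm by a factor greater than $1.137$.

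**Key words.** total least squares (TLS), multiple right-hand sides, minimum norm solution, unitarily invariant norms, matrix completion, majorization.

**AMS subject classifications.** 15A60, 15A83, 65F20, 65F35.

## 1. Introduction

We consider the linear approximation problem

$$AX\approx B,\qquad A\in\mathbb R^{m\times n},\quad X\in\mathbb R^{n\times d},\quad B\in\mathbb R^{m\times d},\tag{1.1}$$

in the *total least squares (TLS)* formulation

$$\min_{X,E,G}\|[G|E]\|_F\qquad\text{subject to}\qquad (A+E)X=B+G.\tag{1.2}$$

The problem is called *solvable* if the minimum is attained, and the corresponding matrices $X$ are its *TLS solutions*. When there are several, one usually selects a solution of minimal norm. Our subject is the dependence of this selection on the norm used for $X$. The correction $[G|E]$ is always measured in the Frobenius norm.

The question does not arise for $d=1$, see [7], or in the nonunique cases treated in [15, 17], where one matrix minimizes both the 2-norm and the Frobenius norm. Hnětynková, Plešinger, Sima, Strakoš, and Van Huffel [9] divided all solvable problems into two sets, $\mathscr F_1$ and $\mathscr F_2$. The classical TLS algorithm returns a TLS solution only in $\mathscr F_1$. For $\mathscr F_2$ they proved by compactness that minimum norm solutions exist [9, Theorem 4.5], and they gave an example in which the minimizers of the two norms differ. They left open the uniqueness and computation of these minimizers, and they did not estimate the discrepancy. Solution sets of (1.2) were also studied in [18]. The later works [8, 19] concern solvability and decomposition of core problems.

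The selection of a TLS solution amounts to completing a 2-by-2 block matrix with one unknown block, and several facts about that problem are classical. Its minimal 2-norm is given by Parrott's theorem [13, 6]; see [11] for both the 2-norm and the Frobenius norm. The zero completion is within a factor $2/\sqrt3$ of the minimum, this number being the norm of 2-by-2 triangular truncation [1]. For general triangular patterns, Kaftal, Larson, and Weiss [10] showed that a loss $\alpha>1$ in the 2-norm can be combined with a loss $\alpha/\sqrt{\alpha^2-1}$ in the Frobenius norm, which gives the common factor $\sqrt2$. See [2, 3] for refinements based on entropy, [14] for other Schatten norms, and [16] for the norm dependence of related nearness problems.

These results provide particular completions that are good in several norms. They do not say how the minimizer of an arbitrary prescribed norm behaves in the other norms. Our main result, Theorem 4.2, answers this question. Let $\mu$ and $\nu$ be unitarily invariant norms, and let $X_\mu$ be the $\mu$-minimal TLS solution (the one of least Frobenius norm, if there are several). Then

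$$\nu(X_\mu)\le 2\,\nu(X)\qquad\text{for every TLS solution }X.\tag{1.3}$$

Comparing the two norms directly gives, in general, only the factor $\min\{n,d\}$. The constant $2$ cannot be reduced, even for $n=d=2$. We also replace the curve $\alpha/\sqrt{\alpha^2-1}$ by the optimal one for one unknown block, and we prove lower bounds for other ways of selecting a solution.

Section 2 fixes the notation. Section 3 describes the solution set and constructs test problems. Section 4 proves (1.3) and its sharpness. Section 5 gives sharp constants for particular norms. Section 6 establishes limits on simultaneous minimization, and Section 7 summarizes the results.

## 2. Preliminaries

We write $\sigma_j(M)$ for the $j$th largest singular value of $M$, with $\sigma_j(M)=0$ for $j>\operatorname{rank}(M)$. The range, null space, and pseudoinverse are $\mathcal R(M)$, $\mathcal N(M)$, and $M^\dagger$, and $\langle M,N\rangle\equiv\operatorname{tr}(M^TN)$. All projectors are orthogonal. Besides the 2-norm $\|M\|$ and the Frobenius norm $\|M\|_F$, we use the nuclear, Schatten, and Ky Fan norms

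$$\|M\|_*\equiv\sum_j\sigma_j(M),\qquad \|M\|_{S_s}\equiv\Big(\sum_j\sigma_j(M)^s\Big)^{1/s},\qquad \|M\|_{(k)}\equiv\sum_{j\le k}\sigma_j(M).$$

Adding zero rows if necessary, let $m\ge n+d$. Let $[B|A]=U\Sigma V^T$ be an SVD, with singular values $\sigma_j$ and right singular vectors $v_j$. Following [9], define $q\ge0$, $e\ge1$, and $p\equiv n-q$ by

$$\sigma_p>\sigma_{p+1}=\dots=\sigma_{n+1}=\dots=\sigma_{n+e}>\sigma_{n+e+1},\tag{2.1}$$

where the first inequality is absent if $p=0$ and the last one if $e=d$. For $-d\le\Delta\le n$ put

$$V=\begin{bmatrix}V_{11}^{(\Delta)}&V_{12}^{(\Delta)}\\ V_{21}^{(\Delta)}&V_{22}^{(\Delta)}\end{bmatrix},\qquad V_{12}^{(\Delta)}\in\mathbb R^{d\times(d+\Delta)},\qquad X^{(\Delta)}\equiv-V_{22}^{(\Delta)}V_{12}^{(\Delta)\dagger}.\tag{2.2}$$

Products of empty blocks are zero. For a solvable problem, $V_{12}^{(q)}$ has full row rank and the classical TLS algorithm returns $X^{(q)}$. The problem belongs to $\mathscr F_1$ if $X^{(q)}$ is a TLS solution, and to $\mathscr F_2$ otherwise [9, Sections 4–6].

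We use three standard facts.

* **Fan dominance** [4, Chapter IV]. A unitarily invariant norm is a symmetric gauge function $\phi$ of the singular values. If $x,y$ are nonnegative nonincreasing vectors and $\sum_{i\le k}x_i\le\sum_{i\le k}y_i$ for all $k$, then $\phi(x)\le\phi(y)$.
* **Subgradients** [12]. Let $F$ be a finite convex unitarily invariant function and let $Y$ be a subgradient of $F$ at $X$. Then $X$ and $Y$ have SVDs with the same singular vectors, in which both sequences of singular values are nonincreasing.
* **CS decomposition** [4, Chapter VII]. Two projectors are simultaneously block diagonal in some orthonormal basis, with blocks of order one or two. In each block of order two, both have rank one.

**DEFINITION 2.1 (Minimum norm solutions).** *Let $\mathcal X$ be the set of TLS solutions of a solvable problem, and let $\mu$ be a unitarily invariant norm on $\mathbb R^{n\times d}$. We put $\mu_{\min}\equiv\min_{X\in\mathcal X}\mu(X)$. Among the solutions attaining $\mu_{\min}$, the one of least Frobenius norm is denoted by $X_\mu$. For $\mu=\|\cdot\|_F$ we write $X_F$. The minimal 2-norm is denoted by $\gamma$.*

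The next section shows that $\mathcal X$ is an affine set. Hence the minimizers of $\mu$ form a nonempty compact convex set, and $X_\mu$ is well defined.

## 3. The set of TLS solutions

### 3.1. Description by two linear equations

The following lemma is a convenient form of the equality case in the Eckart–Young–Mirsky theorem; compare [9, Theorem 4.1] and [18]. It involves $X^{(q)}$ and a second matrix given by the same formula, $X^{(-e)}$.

**LEMMA 3.1.** *Consider a solvable TLS problem. Let $P$ and $Q$ be the projectors onto $\mathcal R(V_{21}^{(q)})$ and $\mathcal R(V_{12}^{(-e)})$, respectively. Then*

$$\mathcal X=\{X:\ PX=X^{(q)},\ \ XQ=X^{(-e)}\}.\tag{3.1}$$

*Proof.* For a fixed $X$, let $\mathcal G_X\equiv\mathcal R([-I_d|X^T]^T)$ and let $\Pi$ be the projector onto $\mathcal G_X$. The constraint in (1.2) reads $[G|E]\Pi=-[B|A]\Pi$, so the smallest correction is $-[B|A]\Pi$. The numbers $t_j\equiv\|\Pi v_j\|^2$ lie in $[0,1]$ and have sum $d$. Therefore

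$$\|[B|A]\Pi\|_F^2-\sum_{j>n}\sigma_j^2=\sum_{j\le p}(\sigma_j^2-\sigma_{n+1}^2)t_j+\sum_{j>n+e}(\sigma_{n+1}^2-\sigma_j^2)(1-t_j).$$

The subspaces $\mathcal G_X$ are dense among all subspaces of dimension $d$, so the infimum of this nonnegative expression is zero. Thus, for any data, $X$ is a TLS solution if and only if

$$v_j\perp\mathcal G_X\quad(j\le p),\qquad v_j\in\mathcal G_X\quad(j>n+e).\tag{3.2}$$

Equivalently,

$$V_{21}^{(q)T}X=V_{11}^{(q)T},\qquad XV_{12}^{(-e)}=-V_{22}^{(-e)}.\tag{3.3}$$

Since the second equation is consistent, it is equivalent to $XQ=X^{(-e)}$.

In the first equation we omit the index $(q)$. From $V_{21}^TV_{22}=-V_{11}^TV_{12}$ and $V_{12}V_{12}^\dagger=I_d$ we see that $X^{(q)}$ solves it. The equation is thus equivalent to $PX=PX^{(q)}$. If $y\perp\mathcal R(V_{21})$, then $[0|y^T]^T$ is orthogonal to $v_1,\dots,v_p$, so $V_{12}V_{22}^Ty=0$. Hence $V_{22}^Ty\perp\mathcal R(V_{12}^\dagger)$ and $y^TX^{(q)}=0$. This gives $PX^{(q)}=X^{(q)}$. □

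Put $P_\perp\equiv I_n-P$ and $Q_\perp\equiv I_d-Q$. In orthonormal bases adapted to these projectors, the TLS solutions are the matrices

$$X=\begin{bmatrix}X_{11}&X_{12}\\X_{21}&Z\end{bmatrix},\quad\text{where}\quad X^{(q)}=\begin{bmatrix}X_{11}&X_{12}\\0&0\end{bmatrix},\quad X^{(-e)}=\begin{bmatrix}X_{11}&0\\X_{21}&0\end{bmatrix},\tag{3.4}$$

and $Z$ is arbitrary. Every unitarily invariant norm $\nu$ therefore satisfies

$$\nu_{\min}\ge\max\{\nu(X^{(q)}),\,\nu(X^{(-e)})\}.\tag{3.5}$$

The problem belongs to $\mathscr F_1$ exactly when $X_{21}=0$, and then $X^{(q)}$ minimizes all these norms.

By (3.4), a matrix $X\in\mathcal X$ minimizes a finite convex function over $\mathcal X$ if and only if the function has at $X$ a subgradient $W$ with

$$P_\perp WQ_\perp=0.\tag{3.6}$$

### 3.2. Problems with a prescribed solution set

Our lower bounds use a converse of Lemma 3.1.

**LEMMA 3.2.** *Let $X_0\in\mathbb R^{n\times d}$, and let $P$, $Q$ be projectors with $PX_0\ne0$ and $Q\neq I_d$. There is a problem (1.1) with $[B|A]$ square and nonsingular, and $A^TB\ne0$, whose set of TLS solutions is $\{X: PX=PX_0,\ XQ=X_0Q\}$. It belongs to $\mathscr F_2$ if $P_\perp X_0Q\ne0$.*

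*Proof.* The subspaces

$$\mathcal H\equiv\left\{\begin{bmatrix}X_0^Ty\\y\end{bmatrix}:y\in\mathcal R(P)\right\},\qquad \mathcal L\equiv\left\{\begin{bmatrix}-z\\X_0z\end{bmatrix}:z\in\mathcal R(Q)\right\}$$

are orthogonal to each other. Using their projectors, set $[B|A]\equiv2I_{n+d}+\Pi_{\mathcal H}-\Pi_{\mathcal L}$. Since $\dim\mathcal H\le n$ and $\dim\mathcal L<d$, we have $\sigma_{n+1}=2$. Condition (3.2) becomes $\mathcal H\perp\mathcal G_X$ and $\mathcal L\subseteq\mathcal G_X$, which are the required equations. The projectors of Lemma 3.1 are the given $P$ and $Q$. Thus $X^{(q)}=PX_0$, and this is not a solution if $P_\perp X_0Q\neq0$.

If $A^TB=0$, then the eigenspace $\mathcal H$ of $[B|A]^T[B|A]$ is invariant under $\operatorname{diag}(I_d,0)$. This forces $X_0^TP=0$, contrary to the assumption. □

In particular, for any $a,b>0$ there is a *test problem* $\mathscr T(a,b)\in\mathscr F_2$, with $m=4$ and $n=d=2$, whose solutions are

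$$M(z)\equiv\begin{bmatrix}a&b\\b&z\end{bmatrix},\qquad z\in\mathbb R.$$

The 2-norm of $M(z)$ is at least the norm of its first row, and equality requires orthogonal rows. The solution $M(b^2/a)$ is positive semidefinite of rank one. Consequently,

$$\gamma=\sqrt{a^2+b^2}\ \text{ is attained only at }z=-a,\qquad\text{and}\qquad\min_z\|M(z)\|_*\le\frac{a^2+b^2}{a}.\tag{3.7}$$

By (3.3), the example [9, (4.8)] has, up to orthogonal changes of bases, the solution set of $\mathscr T(2/\sqrt3,1/\sqrt3)$.

## 4. Solutions minimal in an arbitrary unitarily invariant norm

### 4.1. Singular vectors of a matrix with a zero block

We first show that (3.6) restricts the position of the leading singular vectors of $W$. On average, at least half of their squared length lies in the prescribed rows and columns.

**LEMMA 4.1.** *Let $W=\widehat UD\widehat V^T$ satisfy (3.6). Here $\widehat U$ and $\widehat V$ have orthonormal columns $\hat u_i$ and $\hat v_i$, and $D=\operatorname{diag}(w_1,\dots,w_N)$ with $w_1\ge\dots\ge w_N>0$. Then*

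$$\sum_{i=1}^k\big(\|P\hat u_i\|^2+\|Q\hat v_i\|^2\big)\ge k,\qquad k=1,\dots,N.\tag{4.1}$$

*Proof.* The matrices

$$S\equiv\widehat U^TP_\perp\widehat U,\qquad T\equiv\widehat V^TQ_\perp\widehat V\tag{4.2}$$

are positive semidefinite contractions, and (3.6) gives $SDT=0$. Let $\Pi(\tau)$ be the projector onto $D^\tau\mathcal R(T)$. Then

$$T\preceq\Pi(0),\qquad S\preceq I_N-\Pi(1).$$

Put $H\equiv\log D=\operatorname{diag}(h_1,\dots,h_N)$. We have $\Pi=Y(Y^TY)^{-1}Y^T$, where $Y=\exp(\tau H)Y_0$ and the columns of $Y_0$ form a basis of $\mathcal R(T)$. Differentiation gives $\Pi'=H\Pi+\Pi H-2\Pi H\Pi$, which also holds if $T=0$. Since $\Pi_{ii}=\sum_j\Pi_{ij}^2$,

$$\frac{\mathrm d}{\mathrm d\tau}\sum_{i\le k}\Pi_{ii}=2\sum_{i\le k}\sum_{j=1}^N(h_i-h_j)\Pi_{ij}^2=2\sum_{i\le k<j}(h_i-h_j)\Pi_{ij}^2\ge0.$$

It follows that

$$\sum_{i\le k}(S_{ii}+T_{ii})\le k-\sum_{i\le k}\Pi_{ii}(1)+\sum_{i\le k}\Pi_{ii}(0)\le k.$$

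The $i$th term in (4.1) equals $2-S_{ii}-T_{ii}$, and the assertion follows. □

The differential equation used here is the continuous form of subspace iteration. It is an instance of Brockett's double bracket flow [5], whose monotonicity is well known.

### 4.2. The factor two

The matrices $X^{(q)}$ and $X^{(-e)}$ bound every solution from below by (3.5). The next theorem shows that together they bound every $X_\mu$ from above.

**THEOREM 4.2.** *Consider a solvable TLS problem and a unitarily invariant norm $\mu$, and let $X_\mu$ be given by Definition 2.1. For all $k\ge1$ and $0<\theta\le2$,*

$$\sum_{i=1}^k\sigma_i(X_\mu)^\theta\le\sum_{i=1}^k\sigma_i(X^{(q)})^\theta+\sum_{i=1}^k\sigma_i(X^{(-e)})^\theta.\tag{4.3}$$

*Consequently, every unitarily invariant norm $\nu$ satisfies*

$$\nu(X_\mu)\le\nu(X^{(q)})+\nu(X^{(-e)})\le2\,\nu_{\min}.\tag{4.4}$$

*Moreover,*

$$\|X_\mu\|\le\sqrt2\,\gamma,\qquad \|X_\mu\|_{S_s}\le2^{1/s}\min_{X\in\mathcal X}\|X\|_{S_s}\quad(1\le s\le2).\tag{4.5}$$

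*Proof.* For $\varepsilon>0$ let $X(\varepsilon)$ minimize $\mu(X)+\frac\varepsilon2\|X\|_F^2$ over $\mathcal X$. Comparison with $X_\mu$ gives

$$\|X(\varepsilon)\|_F\le\|X_\mu\|_F,\qquad \mu(X(\varepsilon))\le\mu_{\min}+\tfrac\varepsilon2\|X_\mu\|_F^2.$$

Hence $X(\varepsilon)\to X_\mu$ as $\varepsilon\to0$. It suffices to prove (4.3) with $X\equiv X(\varepsilon)$ in place of $X_\mu$, and we may assume $k\le\operatorname{rank}(X)$.

There is a subgradient $Y$ of $\mu$ at $X$ such that $W\equiv Y+\varepsilon X$ satisfies (3.6). Choose common singular vectors $\hat u_i,\hat v_i$ of $X$ and $Y$ as in Section 2, and put $x_i\equiv\sigma_i(X)$. These vectors give an SVD of $W$ with the singular values $w_i=\sigma_i(Y)+\varepsilon x_i$, which are nonincreasing and positive for $i\le k$. Lemma 4.1 and summation by parts yield

$$\sum_{i\le k}x_i^\theta\le\sum_{i\le k}x_i^\theta\|P\hat u_i\|^2+\sum_{i\le k}x_i^\theta\|Q\hat v_i\|^2.\tag{4.6}$$

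Let $X_k\equiv\sum_{i\le k}x_i\hat u_i\hat v_i^T$ and $C\equiv X_kX_k^T$. Let $\{y_j\}$ be an orthonormal basis of $\mathcal R(P)$ consisting of eigenvectors of $PCP$. By concavity of $t\mapsto t^{\theta/2}$,

$$\sum_{i\le k}x_i^\theta\|P\hat u_i\|^2=\sum_jy_j^TC^{\theta/2}y_j\le\sum_j(y_j^TCy_j)^{\theta/2}=\sum_j\sigma_j(PX_k)^\theta.$$

The matrix $PX_k$ is the product of $PX=X^{(q)}$ and a projector of rank $k$. The last sum is therefore at most $\sum_{j\le k}\sigma_j(X^{(q)})^\theta$. The second sum on the right of (4.6) is estimated in the same way, using $XQ=X^{(-e)}$. This proves (4.3).

Take $\theta=1$. Fan dominance and the triangle inequality for the gauge function of $\nu$ give the first inequality in (4.4), and (3.5) gives the second. For (4.5), use (3.5) and (4.3), first with $\theta=2$, $k=1$, and then with $\theta=s$, $k=\min\{n,d\}$. □

### 4.3. Sharpness

**THEOREM 4.3.** *None of the constants $2$, $\sqrt2$, and $2^{1/s}$ in (4.4)–(4.5) can be reduced. This remains true for problems in $\mathscr F_2$ with $n=d=2$ in which $\mu$ has only one minimizer.*

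*Proof.* Let $\mu$ be the 2-norm, and consider $\mathscr T(a,b)$ with $a^2+b^2=1$. By (3.7), the only minimizer is the orthogonal matrix $M(-a)$, and $\|M(-a)\|_{S_s}=2^{1/s}$. On the other hand, $\|M(0)\|_{S_s}\to1$ as $b\to0$. This settles the constant $2^{1/s}$, and $s=1$ settles the constant $2$.

Next let $\mu$ be the nuclear norm, and consider $\mathscr T(1,1)$. The norm $\|M(z)\|_*$ is at least the difference of the eigenvalues of $M(z)$, which is $\sqrt{(1-z)^2+4}$. Since $\|M(1)\|_*=2$, the only minimizer is $M(1)$. Its 2-norm is $2$, whereas $\gamma=\sqrt2$. □

Some rule for resolving ties is necessary in Theorem 4.2. Take $n=d\ge2$ and $X_0=P=Q=\operatorname{diag}(1,0,\dots,0)$ in Lemma 3.2. Then $I_n$ is a solution of minimal 2-norm, and its nuclear norm is $n$ times the minimum. Nor can $\mu$ be replaced by the rank: in $\mathscr T(a,1)$, the only solution of rank one has 2-norm greater than $\gamma/a$.

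## 5. Solutions minimal in particular norms

The proof of Theorem 4.3 shows that the 2-norm is a worst choice of $\mu$. We now examine other choices.

### 5.1. The Frobenius norm

By (3.4), the Frobenius norm has exactly one minimizer, obtained for $Z=0$:

$$X_F=X^{(-e)}+X^{(q)}\big(I_d-V_{12}^{(-e)}V_{12}^{(-e)\dagger}\big).\tag{5.1}$$

Thus no optimization over orthogonal matrices is needed to solve a problem in $\mathscr F_2$. The next statement is the block form of the known bound for triangular truncation [1]. We include a proof because it serves as the benchmark in Section 6.

**PROPOSITION 5.1.** *For every solvable TLS problem and every unitarily invariant norm $\nu$, we have $\nu(X_F)\le(2/\sqrt3)\,\nu_{\min}$. Equality can occur for the 2-norm, and it can occur for the nuclear norm.*

*Proof.* Put $\omega\equiv\exp(\mathrm i\pi/12)$, $\Theta_1\equiv\omega^{-1}P+\omega^3P_\perp$, and $\Theta_2\equiv\omega^{-1}Q+\omega^3Q_\perp$. Comparing the four blocks gives $X_F=(2/\sqrt3)\operatorname{Re}(\Theta_1X\Theta_2)$ for every $X\in\mathcal X$. Since $\Theta_1$ and $\Theta_2$ are unitary, the bound holds for the Ky Fan norms, and hence for $\nu$.

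In $\mathscr T(1,\sqrt2)$ we have $\|X_F\|=2$ and $\gamma=\sqrt3$. In $\mathscr T(\sqrt2,1)$ we have $\|X_F\|_*=\sqrt6$, while the minimal nuclear norm is at most $3/\sqrt2$ by (3.7). □

### 5.2. The nuclear norm

**THEOREM 5.2.** *Let $X$ be any TLS solution of minimal nuclear norm. Then $\nu(X)\le\sqrt2\,\nu_{\min}$ for every unitarily invariant norm $\nu$, and $\|X\|_F\le(2/\sqrt3)\|X_F\|_F$. Both constants are attained.*

*Proof.* By (3.6), there is a matrix $W$ with $\|W\|\le1$, $\langle W,X\rangle=\|X\|_*$, and $P_\perp WQ_\perp=0$. Let $O$ be an orthogonal matrix of order $n+d$ with leading $n$-by-$d$ block $W$. Take any $X'\in\mathcal X$. Border $X$ and $X'$ by zeros to order $n+d$, and multiply them from the left by $O^T$. Denote the results by $H$ and $H'$.

Since $\operatorname{tr}H=\|H\|_*$, the matrix $H$ is symmetric positive semidefinite. Let $R\equiv\operatorname{diag}(Q_\perp,0)$. From $X'-X=P_\perp(X'-X)Q_\perp$ and $Q_\perp W^TP_\perp=0$ we get $H'-H=(I-R)(H'-H)R$. With respect to $\mathcal R(R)\oplus\mathcal N(R)$, therefore,

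$$H=\begin{bmatrix}H_1&H_2\\H_2^T&H_3\end{bmatrix},\qquad H'=\begin{bmatrix}H_1&H_2\\ *&H_3\end{bmatrix}.$$

With $J\equiv2R-I$, semidefiniteness gives

$$0\le\langle H,JHJ\rangle=\|H\|_F^2-4\|H_2\|_F^2.$$

Hence $\|H'\|_F^2\ge\|H\|_F^2-\|H_2\|_F^2\ge\frac34\|H\|_F^2$, which is the second bound.

Let $\Pi$ be the projector onto the span of $k$ leading eigenvectors of $H$, and put $Y\equiv\Pi+R\Pi-\Pi R$. The $(2,1)$ block of $Y$ is zero, and $Y-\Pi$ is skew-symmetric. Thus

$$\langle Y,H'\rangle=\langle Y,H\rangle=\|X\|_{(k)}.$$

By the CS decomposition of the pair $R,\Pi$, the matrix $Y$ is orthogonally similar to a block diagonal matrix with $k$ nonzero blocks. Each of them is either the scalar $1$ or

$$\begin{bmatrix}\cos^2\varphi&\sin2\varphi\\0&\sin^2\varphi\end{bmatrix},$$

whose nuclear norm is $(1+\sin^22\varphi)^{1/2}\le\sqrt2$. So $\|Y\|\le\sqrt2$ and $\|Y\|_*\le\sqrt2\,k$. Von Neumann's trace inequality gives

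$$\|X\|_{(k)}\le\sum_j\sigma_j(Y)\sigma_j(H')\le\sqrt2\,\|X'\|_{(k)},$$

and Fan dominance proves the first bound.

In $\mathscr T(1,1)$ we have $\|X\|=\|X\|_F=2$, $\gamma=\sqrt2$, and $\|X_F\|_F=\sqrt3$, so both constants are attained. □

### 5.3. Schatten norms

By a *penalty* we mean an increasing, strictly convex, continuously differentiable function $f$ on $[0,\infty)$. The function $\sum_{j\le\min\{n,d\}}f(\sigma_j(X))$ is then strictly convex and coercive, and we denote its minimizer over $\mathcal X$ by $X_f$. The choice $f(t)=t^s$, $1<s<\infty$, corresponds to a Schatten norm. We first construct problems in which $X_f$ has prescribed singular values.

**LEMMA 5.3.** *Let $f$ be a penalty, $t>0$, $0<r<1$, and $h\equiv f'(rt)/f'(t)$. There is a test problem for which*

$$\frac{\|X_f\|^2}{\gamma^2}=\frac{1+h}{1+r^2h},\qquad \frac{\|X_f\|_*}{\min_{X\in\mathcal X}\|X\|_*}\ge\frac{(1+r)(1-rh)}{1+r^2h}.\tag{5.2}$$

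*Proof.* Note that $0<h<1$. With the orthonormal vectors $u\equiv[1,\sqrt h]^T/\sqrt{1+h}$ and $v\equiv[-\sqrt h,1]^T/\sqrt{1+h}$, put $X\equiv t(uu^T-rvv^T)$. This is a solution of $\mathscr T(a,b)$, where

$$a=\frac{t(1-rh)}{1+h},\qquad b=\frac{t(1+r)\sqrt h}{1+h},\qquad a^2+b^2=\frac{t^2(1+r^2h)}{1+h}.$$

The gradient of $\sum_jf(\sigma_j(\cdot))$ at $X$ is $f'(t)(uu^T-hvv^T)$. Its $(2,2)$ entry vanishes, so $X=X_f$ by (3.6). Since $\|X\|=t$ and $\|X\|_*=t(1+r)$, (3.7) gives (5.2). □

For Schatten norms, these problems give the largest loss in the 2-norm over all dimensions.

**THEOREM 5.4.** *Let $1<s<\infty$, and let $X$ be the solution of a solvable TLS problem that minimizes $\|\cdot\|_{S_s}$. Then*

$$\|X\|\le\rho_s\gamma,\qquad \rho_s^2\equiv\max_{0\le r\le1}\frac{1+r^{s-1}}{1+r^{s+1}}.\tag{5.3}$$

*For each $s$, equality holds for some test problem.*

*Proof.* The maximum is attained in $(0,1)$, so Lemma 5.3 with $f(t)=t^s$ provides the case of equality.

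For the bound, write $X=\widehat U\operatorname{diag}(x_1,\dots,x_N)\widehat V^T$ with $x_1\ge\dots\ge x_N>0$, and assume $x_1>\gamma$. Put $w_i\equiv x_i^{s-1}$ and $D\equiv\operatorname{diag}(w_i)$. Then $W\equiv\widehat UD\widehat V^T$ satisfies (3.6), so $SDT=0$ with $S,T$ from (4.2). Let $\mathcal E\equiv\mathcal R(T)$.

Choose $\eta\in(\gamma,x_1)$ different from all $x_i$, and put $\lambda_i\equiv\eta^2-x_i^2$ and $\Lambda\equiv\operatorname{diag}(\lambda_i)$. Let $\lambda_1,\dots,\lambda_\ell$ be the negative entries. For $y\in\mathcal E^\perp$ we have $\widehat Vy\in\mathcal R(Q)$, and for $y\in\mathcal E$ we have $\widehat UDy\in\mathcal R(P)$. Since $\|XQ\|<\eta$ and $\|PX\|<\eta$ by (3.5),

$$y^T\Lambda y>0\quad(0\ne y\in\mathcal E^\perp),\qquad y^TD\Lambda Dy>0\quad(0\ne y\in\mathcal E).\tag{5.4}$$

The complement of $\mathcal E^\perp$ orthogonal with respect to the form $y^T\Lambda y$ is $\Lambda^{-1}\mathcal E$. By the law of inertia, it contains a subspace of dimension $\ell$ on which the form is negative definite. No nonzero vector of that subspace has its first $\ell$ entries equal to zero. The subspace thus contains a vector $y$ whose first $\ell$ entries are $1,0,\dots,0$.

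From $y^T\Lambda y<0$, and from (5.4) applied to $\Lambda y\in\mathcal E$, we obtain

$$\sum_{j>\ell}\lambda_jy_j^2<|\lambda_1|,\qquad\sum_{j>\ell}(w_j\lambda_j)^2\lambda_jy_j^2>(w_1\lambda_1)^2|\lambda_1|.$$

Hence $w_j\lambda_j>w_1|\lambda_1|$ for some $j>\ell$. With $r\equiv x_j/x_1$, this reads $\eta^2(1+r^{s-1})>x_1^2(1+r^{s+1})$. Thus $x_1<\rho_s\eta$, and we let $\eta\to\gamma$. □

Note that $\rho_2=2/\sqrt3$, that $\rho_s\to\sqrt2$ as $s\to1$, and that $\rho_s^2\le1+2/(s+1)$.

## 6. Limits of simultaneous minimization

### 6.1. The 2-norm and the Frobenius norm

We return to the two norms considered in [9]. Take $a,b\ge0$ with $a^2+b^2=1$ and $a<1$, and let $\alpha\ge1$. The inequality $\|M(z)\|\le\alpha$ holds exactly when both matrices $\alpha I_2\pm M(z)$ have nonnegative determinant, that is, when

$$-a-\frac{\alpha^2-1}{\alpha+a}\le z\le-a+\frac{\alpha^2-1}{\alpha-a}.\tag{6.1}$$

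The point of this interval nearest to zero is $-g_\alpha(a)$, where

$$g_\alpha(a)\equiv\max\Big\{0,\ a-\frac{\alpha^2-1}{\alpha-a}\Big\}.$$

For $a=1$ the value $z=0$ is admissible, and we put $g_\alpha(1)\equiv0$. Since $\|M(z)\|_F^2=2-a^2+z^2$, we are led to the function

$$\beta(\alpha)\equiv\Big(1+\sup_{0<a<1}\frac{g_\alpha(a)^2}{2-a^2}\Big)^{1/2}.\tag{6.2}$$

**THEOREM 6.1.** *Let $\alpha\ge1$. Every solvable TLS problem has a solution $X$ with*

$$\|X\|\le\alpha\gamma\qquad\text{and}\qquad\|X\|_F\le\beta(\alpha)\|X_F\|_F.\tag{6.3}$$

*If $\beta(\alpha)$ is replaced by any smaller number, the assertion fails for some problem in $\mathscr F_2$ with $n=d=2$.*

*Proof.* The second assertion follows from (6.1) and (6.2) applied to $\mathscr T(a,\sqrt{1-a^2})$.

For the first assertion we use the factorization by contractions from [13, 6]. Let $\gamma_0\equiv\max\{\|X^{(q)}\|,\|X^{(-e)}\|\}$, so that $\gamma_0\le\gamma$. If $\gamma_0=0$, take $X=0$. Otherwise scale the blocks in (3.4) so that $\gamma_0=1$. After adding prescribed zero rows or columns and changing the bases, we may assume that $X_{11}=D_a\equiv\operatorname{diag}(a_i)$ is square, with $0\le a_i\le1$.

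Put $b_i\equiv(1-a_i^2)^{1/2}$ and $g_i\equiv g_\alpha(a_i)$, and let $D_b$ and $D_g$ be the corresponding diagonal matrices. We have $X_{21}^TX_{21}\preceq D_b^2$ and $X_{12}X_{12}^T\preceq D_b^2$. Hence $K\equiv X_{21}D_b^\dagger$ and $L\equiv D_b^\dagger X_{12}$ are contractions with $X_{21}=KD_b$ and $X_{12}=D_bL$. The choice $Z\equiv-KD_gL$ gives

$$X=\begin{bmatrix}I&0\\0&K\end{bmatrix}\begin{bmatrix}D_a&D_b\\D_b&-D_g\end{bmatrix}\begin{bmatrix}I&0\\0&L\end{bmatrix}.$$

Up to a permutation, the middle factor is a direct sum of 2-by-2 matrices of norm at most $\alpha$. Thus $\|X\|\le\alpha$.

Let $\tau_i\in[0,1]$ be the mean of the squared norms of the $i$th column of $K$ and the $i$th row of $L$. Then

$$\|Z\|_F^2\le\tfrac12\big(\|KD_g\|_F^2+\|D_gL\|_F^2\big)=\sum_ig_i^2\tau_i,$$

whereas

$$\|X_F\|_F^2=\sum_i(a_i^2+2b_i^2\tau_i)\ge\sum_i(2-a_i^2)\tau_i.$$

By (6.2), $\|Z\|_F^2\le(\beta(\alpha)^2-1)\|X_F\|_F^2$. Since $\|X\|_F^2=\|X_F\|_F^2+\|Z\|_F^2$, (6.3) follows. □

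For $\alpha=1$ the proof recovers Parrott's formula in the form $\gamma=\max\{\|X^{(q)}\|,\|X^{(-e)}\|\}$. Evaluation of (6.2) gives

$$\beta(1)=\sqrt2,\qquad\beta(1.01)\approx1.197,\qquad\beta(1.1)\approx1.011,\qquad\beta(2/\sqrt3)=1.$$

The equation $\beta(\alpha)=\alpha$ has the solution $\alpha\approx1.0525$. Thus every solvable problem has a solution within $5.3\%$ of both minima, while some problems have none within $5.2\%$. One such problem is $\mathscr T(3/4,\sqrt7/4)$.

### 6.2. Selection by a penalty

By Theorem 5.4, Schatten norms with large exponents lose less in the 2-norm than the Frobenius norm does. One may therefore ask whether some penalty improves on Proposition 5.1 in all norms at once. This is impossible.

**THEOREM 6.2.** *Let $f$ be a penalty in the sense of Section 5.3, and let $c<2/\sqrt3$. There is a problem in $\mathscr F_2$ with $n=d=2$ such that $\nu(X_f)>c\,\nu_{\min}$, where $\nu$ is the 2-norm or the nuclear norm.*

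*Proof.* Suppose that there is no such problem. For $r=1/2$, the first expression in (5.2) increases with $h$ and equals $4/3$ at $h=1/2$. Hence there is a $\delta>0$ such that

$$f'(t/2)\le2^{-1-\delta}f'(t)\qquad\text{for all }t>0.$$

Iterating this inequality and using the monotonicity of $f'$, we get $f'(t)=O(t^{1+\delta})$ as $t\to0$.

For $r=r_0\equiv2-\sqrt3$, the second expression in (5.2) decreases with $h$. At $h=r_0$ it equals $(1-r_0^2)/(1-r_0+r_0^2)=2/\sqrt3$. Hence $f'(r_0t)\ge r_0f'(t)$ for all $t>0$. This gives $f'(r_0^j)\ge r_0^jf'(1)$ for all $j\ge1$, where $f'(1)>0$, contradicting the preceding estimate. □

### 6.3. Arbitrary selection

The last example shows that no method of selection can improve much on the constant $2/\sqrt3\approx1.1547$.

**THEOREM 6.3.** *Let $c_0\approx1.1375$ be the root of*

$$c^2+c+1=(2c)^{3/2}\tag{6.4}$$

*in $(1,2/\sqrt3)$. There is a problem in $\mathscr F_2$ with $n=d=2$ in which every TLS solution $X$ satisfies*

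$$\|X\|\ge c_0\,\gamma\qquad\text{or}\qquad\|X\|_*\ge c_0\min_{X'\in\mathcal X}\|X'\|_*.$$

*Proof.* The left side of (6.4) minus the right side is decreasing on the given interval and changes sign there, so $c_0$ is well defined. Consider $\mathscr T(a,b)$ with

$$a\equiv\sqrt{c_0/2}\approx0.754,\qquad b\equiv\sqrt{1-a^2}\approx0.657.$$

By (3.7), $\gamma=1$ and the minimal nuclear norm is at most $1/a$.

The eigenvalues $\lambda_1>a>\lambda_2$ of $M(z)$ satisfy $(\lambda_1-a)(a-\lambda_2)=b^2$. Suppose that $\|M(z)\|<c_0$. Then $0<\lambda_1-a<c_0-a<b$. Since $y+b^2/y$ decreases on $(0,b]$,

$$\|M(z)\|_*\ge\lambda_1-\lambda_2=(\lambda_1-a)+\frac{b^2}{\lambda_1-a}>(c_0-a)+\frac{b^2}{c_0-a}=\frac{c_0}{a}.$$

The last equality is equivalent to $c_0^2+c_0+1=2ac_0+c_0^2/a$, which is (6.4) for our choice of $a$. □

## 7. Conclusions

In $\mathscr F_1$ one TLS solution minimizes all unitarily invariant norms. In $\mathscr F_2$ this property survives up to a factor that is independent of the dimensions, the data, and the norm being minimized. The table lists the smallest constants $C$ such that $\nu(X_\mu)\le C\nu_{\min}$ for all solvable problems, with ties resolved as in Definition 2.1. "Arbitrary" refers to unitarily invariant norms.

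| minimized norm $\mu$ | $\nu$ nuclear | $\nu$ Frobenius | $\nu$ 2-norm | $\nu$ arbitrary |
|---|---|---|---|---|
| nuclear | $1$ | $2/\sqrt3$ | $\sqrt2$ | $\sqrt2$ |
| Frobenius | $2/\sqrt3$ | $1$ | $2/\sqrt3$ | $2/\sqrt3$ |
| 2-norm | $2$ | $\sqrt2$ | $1$ | $2$ |
| arbitrary | $2$ | $\sqrt2$ | $\sqrt2$ | $2$ |

The upper bounds use only the form (3.4), so they hold for every real completion problem with one unknown block. For the 2-norm and the Frobenius norm, (6.2) describes all possible joint guarantees. When all unitarily invariant norms matter, no penalty gives a better worst-case guarantee than the explicit solution (5.1).

We have not determined the smallest constant $c$ such that every solvable problem has some solution within a factor $c$ of the minimum in all unitarily invariant norms. Proposition 5.1 and Theorem 6.3 place it between $c_0\approx1.1375$ and $2/\sqrt3\approx1.1547$.
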